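\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algorithmic,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\DeclareMathOperator{\supp}{supp}

\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lopt}{L^{\ast}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\title{A Direct Proof of the Streaming Guarantee for Restricted Strongly
Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a simpler proof of a theorem of Gurumoorthy and
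Dhurandhar \cite{GD}: a restricted strongly concave (RSC) and restricted
smooth (RSM) function can be maximized over $m$-sparse non-negative vectors,
to within a constant factor, in one pass over the coordinates. The algorithm,
the hypotheses and the factor $\kappa=c_m/\tilde{C}_m$ are unchanged. We move
the optimal weights onto the selected coordinates and multiply them by
$\kappa$. One chain of inequalities then gives the theorem from the
definitions, with no auxiliary optimization problem to solve. The argument also
covers symmetric constraints on the weights, such as a budget on their sum, and
curvature measured in any symmetric norm. An example shows that $\kappa$ is the
exact worst case of the algorithm.
\end{abstract}

\section{Introduction}
A large dataset is often summarized by a few representative elements, or
prototypes, each carrying a non-negative weight \cite{proto}. Choosing such a
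summary means maximizing an objective over sparse non-negative vectors. When
the elements arrive in a stream, most of them must be discarded before the rest
have been seen. Gurumoorthy and Dhurandhar \cite{GD} showed that for RSC and
RSM objectives this costs at most a constant factor. Their algorithm,
ProtoBasic, retains the $m$ elements with the largest partial derivatives at
the origin. Their main theorem \cite[Theorem 5.3]{GD} states that it attains at
least the fraction $\kappa=c_m/\tilde{C}_m$ of the optimum, where $c_m$ and
$\tilde{C}_m$ are the RSC and RSM parameters.

The original proof estimates the value of the algorithm and the optimal value
separately. Each estimate is a lemma, proved by maximizing a quadratic under
sign constraints. In this paper, we compare the two values without estimating
either. Take the optimal weight vector and hand each weight that the algorithm
missed to a selected element outside the optimal set. This preserves the length
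of the vector and cannot lower its inner product with the gradient at the
origin. Multiplying the result by $\kappa$ turns the RSM lower bound into
$\kappa$ times the RSC upper bound, and the theorem follows.

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$, $\R^n_+$ for the non-negative orthant,
$\|\cdot\|$ for the Euclidean norm, $\supp(\w)=\{j:w_j\neq0\}$ and
$\|\w\|_0=|\supp(\w)|$.

\begin{definition}[Definition 1 (Submodularity Ratio):]
For a monotone set function $f$ with $f(\emptyset)=0$ and a set $Z$ with
$f(Z)>0$, the submodularity ratio \cite{DK} at the empty set is
$\gamma_{\emptyset,Z}=\sum_{j\in Z}f(\{j\})/f(Z)$.
\end{definition}

\begin{definition}[Definition 2 (RSC and RSM):]
A differentiable function $l:\R^n_+\to\R$ has RSC parameter $c>0$ on a set of
pairs $(\x,\y)$ if the right inequality below holds for all those pairs. It has
RSM parameter $C>0$ on the set if the left one does \cite{EKDN}:
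\begin{equation}
-\frac{C}{2}\|\y-\x\|^2\le l(\y)-l(\x)-\ip{\nabla l(\x)}{\y-\x}
\le-\frac{c}{2}\|\y-\x\|^2 .
\end{equation}
\end{definition}
Let $\Omega_m=\{\x\in\R^n_+:\|\x\|_0\le m\}$. As in \cite{GD}, $c_m$ is the RSC
parameter for pairs of vectors in $\Omega_m$, and $\tilde{C}_m$ is the RSM
parameter for pairs with $\|\x-\y\|_0\le m$.

\section{Problem Statement}
Fix $1\le m\le n$ and a function $l$ with parameters $c_m$ and $\tilde{C}_m$,
normalized as in \cite{GD} so that $l(\bzero)=0$. Put $\g=\nabla l(\bzero)$ and
call $g_j$ the \emph{score} of element $j$. Scores may have either sign. For
the pair $(\bzero,\x)$, Definition 2 reads
\begin{equation}
\label{eq:origin}
\ip{\g}{\x}-\frac{\tilde{C}_m}{2}\|\x\|^2\;\le\; l(\x)\;\le\;
\ip{\g}{\x}-\frac{c_m}{2}\|\x\|^2\qquad(\x\in\Omega_m).
\end{equation}
The value of a set $L\subseteq[n]$ with $|L|\le m$ is
\begin{equation}
\label{eq:f}
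f(L)=\max\{l(\w):\w\ge0,\ \supp(\w)\subseteq L\}.
\end{equation}
The maximum exists because $l$ is continuous and, by (\ref{eq:origin}), tends
to $-\infty$ as $\|\w\|\to\infty$ in $\Omega_m$. Let $\Lopt$ maximize $f$ over
these sets. Since $f$ is monotone, we may take $|\Lopt|=m$. The elements of
$[n]$ arrive in an arbitrary order, and the task is to find a set of value
comparable to $f(\Lopt)$ while retaining only $m$ elements at a time.

\section{Related Work}
Selection by individual merit was analyzed by Das and Kempe \cite{DK} for
linear regression, and by Elenberg et al.\ \cite{EKDN} and Fujii \cite{Fujii}
for RSC and RSM functions. Neagu et al.\ \cite{NPA} treat it as the one-round
case of batch greedy. These works rank elements by their singleton values
$f(\{j\})$. In our notation, Fujii's factor is
$c_1c_m/(\tilde{C}_1\tilde{C}_m)$. The theorem considered here ranks by the
gradient, requires non-negative weights and has the factor $c_m/\tilde{C}_m$.
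The only earlier proof of it that we know is the one in \cite{GD}, which uses
gradient-norm estimates of the kind developed in \cite{EKDN,proto}.

Both of our steps have precedents. Moving a weight to a better coordinate is
how Kyrillidis et al.\ \cite[Theorem 1]{KBCK} find the support of a sparse
projection onto the simplex. Beck and Hallak \cite{BH} treat sparse projections
onto general symmetric sets. Shortening a comparison step in proportion to a
ratio of curvatures is a standard device in the analysis of gradient methods
\cite{Nesterov}, and Karimireddy et al.\ \cite{KSJ} use the corresponding
comparison between two quadratic models on a convex domain. Our contribution is
to combine these two devices so that they replace both lemmas on which the
proof in \cite{GD} rests. No result of the cited papers is assumed in our
proofs.

\section{Methods and Results}
In this section we recall the algorithm and state its guarantees. We then
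compare the new proof with the original one and show that the factor is tight.

\begin{algorithm}[t]
\caption{ProtoBasic \cite{GD}}
\label{alg:basic}
\begin{algorithmic}
\STATE \textbf{Input:} $m$, the function $l$ and a stream of the elements of $[n]$
\STATE Let $S$ consist of the first $m$ elements
\FOR{each later element $j$}
\STATE Let $k$ be an element of $S$ with the smallest score
\STATE \textbf{if} $g_j>g_k$ \textbf{then} replace $k$ by $j$ in $S$ \textbf{end if}
\ENDFOR
\RETURN $S$ and a weight vector attaining $f(S)$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithmic Description for ProtoBasic}
Algorithm~\ref{alg:basic} holds $m$ elements and evicts the weakest whenever a
stronger one arrives. Once $S$ is full, the smallest stored score never
decreases. An element is rejected or evicted only when its score is at most
that smallest score. Hence, for every arrival order, the final set satisfies
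\begin{equation}
\label{eq:top}
|S|=m\qquad\text{and}\qquad g_i\ge g_j\quad\text{for all } i\in S,\ j\notin S.
\end{equation}

\subsection{Theoretical Guarantees}
We begin with the main theorem. Each statement is followed by a sketch, and
Appendix~\ref{sec:proofs} gives the proofs in full.

\begin{theorem}[Guarantee for RSC and RSM functions; Theorem 5.3 of \cite{GD}]
\label{thm:main}
Let $l:\R^n_+\to\R$ have RSC parameter $c_m$ and RSM parameter $\tilde{C}_m$,
with $l(\bzero)=0$, and let $f$ be given by (\ref{eq:f}). For every arrival
order, the set $S$ returned by ProtoBasic satisfies
\begin{equation*}
f(S)\ge\kappa f(\Lopt),\qquad\text{where }\kappa=\frac{c_m}{\tilde{C}_m}.
\end{equation*}
\end{theorem}
\begin{proof}[Proof Sketch]
Move the entries of the optimal vector $\w$ from $\Lopt\setminus S$ to
$S\setminus\Lopt$, and call the result $\bv$. The lower bound in
(\ref{eq:origin}) at $\kappa\bv$ is at least $\kappa$ times the upper bound at
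$\w$.
\end{proof}

The proof only permutes and shrinks a vector. It therefore tolerates any
constraint that these two operations preserve, and it does not depend on the
norm being Euclidean. Call a set or a function \emph{symmetric} if it is
invariant under permutations of the coordinates.

\begin{theorem}[Symmetric constraints and symmetric curvature]
\label{thm:sym}
Let $D\subseteq\R^n_+$ and $\phi:\R^n_+\to\R_+$ be symmetric, let $p>1$, and
assume that $tD\subseteq D$ and $\phi(t\x)=t^p\phi(\x)$ for $0<t\le1$. In place
of RSC and RSM, suppose that for some $0<c\le C$,
\begin{equation}
\label{eq:general}
\ip{\g}{\x}-C\phi(\x)\le l(\x)\le\ip{\g}{\x}-c\,\phi(\x)
\qquad(\x\in D\cap\Omega_m).
\end{equation}
Let $S$ be the set selected by ProtoBasic and $\theta=(c/C)^{1/(p-1)}$. Then
for every $\w\in D\cap\Omega_m$ there is $\bu\in D$ with
$\supp(\bu)\subseteq S$ and $l(\bu)\ge\theta\,l(\w)$.
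\end{theorem}
\begin{proof}[Proof Sketch]
Repeat the previous argument with $\theta$ in place of $\kappa$.
\end{proof}

For example, take $\phi(\x)=\|\x\|^2/2$. The same set $S$ then keeps the factor
$\kappa$ if a budget $\sum_jw_j\le1$, or a common cap $w_j\le b$ with $b>0$, is
added to (\ref{eq:f}).

Gurumoorthy and Dhurandhar also give a companion result for abstract set
functions, with a different selection rule. Its proof is already one line. We
include it for completeness and claim no simplification of it.

\begin{theorem}[Guarantee for bounded $\gamma$; Theorem 5.5 of \cite{GD}]
\label{thm:gamma}
Let $f$ be any monotone set function on $[n]$ with $f(\emptyset)=0$. Suppose
that $0<r_m\le\gamma_{\emptyset,Z}\le R_m$ whenever $|Z|=m$ and $f(Z)>0$. If
$S$ consists of $m$ elements with the largest singleton values and $\Lopt$ is
an optimal set of size $m$, then $f(S)\ge(r_m/R_m)f(\Lopt)$.
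\end{theorem}
\begin{proof}[Proof Sketch]
Compare the sums of the singleton values over $S$ and over $\Lopt$.
\end{proof}

This is not a shortcut to Theorem~\ref{thm:main}. Besides selecting a different
set, it gives only $c_1c_m/(\tilde{C}_1\tilde{C}_m)$ when combined with the
bounds on $\gamma$ in \cite[Lemma 5.4]{GD}.

\subsection{Comparison with the Original Proof}
Lemmas 5.1 and 5.2 of \cite{GD} bound the gain from adding a set to an
arbitrary base set, the second by way of the KKT conditions at the optimal
weights of the base set. The theorem needs only the empty base set, so the fair
comparison is with that special case. What remains of the original argument is
the following.
\begin{enumerate}
\item Introduce the clipped scores $g_j^+=\max(g_j,0)$, and solve a quadratic
program, according to the sign of each score, to obtain for $a>0$
\begin{equation}
\label{eq:closed}
\max_{\x\ge0,\ \supp(\x)\subseteq L}
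\Big(\ip{\g}{\x}-\frac a2\|\x\|^2\Big)=\frac1{2a}\sum_{j\in L}(g_j^+)^2 .
\end{equation}
\item Apply (\ref{eq:closed}) with $a=\tilde{C}_m$ to bound $f(S)$ from below,
and with $a=c_m$ to bound $f(\Lopt)$ from above.
\item Pass from the order of the scores to the order of their clipped squares,
and compare the sums over $S$ and $\Lopt$.
\end{enumerate}
Our proof keeps the hypothesis (\ref{eq:origin}) and the term by term
comparison of $S$ with $\Lopt$ that underlies the last step. The quadratic
program, the clipped scores and the distinction between signs are replaced by
the identity $\tilde{C}_m\kappa^2=c_m\kappa$. The original proof is short, so
the saving lies more in ingredients than in lines. Theorem~\ref{thm:sym}
confirms that (\ref{eq:closed}) is not being used implicitly: in its setting
the corresponding maximization need not separate over coordinates, yet the
proof is the same.

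\subsection{Tightness of the Approximation Factor}
Let $0<c\le C$ and $n=2m$, and consider
\begin{equation*}
l(\w)=\sum_{j=1}^{2m}w_j-\frac C2\sum_{j\le m}w_j^2-\frac c2\sum_{j>m}w_j^2 .
\end{equation*}
This function has $c_m=c$ and $\tilde{C}_m=C$. The set function $f$ is additive,
with each $j\le m$ worth $1/(2C)$ and each $j>m$ worth $1/(2c)$. All scores
equal $1$, so on the order $1,\dots,2m$ ProtoBasic returns $S=[m]$. Thus
$f(S)=m/(2C)$ and $f(\Lopt)=m/(2c)$, and Theorem~\ref{thm:main} holds with
equality.

\section{Discussion}
In summary, ProtoBasic succeeds because its output supports a rearranged and
shrunken copy of every feasible vector, and the copy is worth at least $\kappa$
times the original. The copy appears only in the analysis, so the algorithm
needs to know neither the optimum nor the curvature parameters. Our example
shows that no analysis of ProtoBasic in terms of $c_m$ and $\tilde{C}_m$ alone
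can give a larger factor. It places no limit on other streaming algorithms,
such as the threshold based ProtoStream of \cite{GD}.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:mainproof}
\begin{proof}
Let $\w\ge0$ be supported in $\Lopt$ with $l(\w)=f(\Lopt)$. The sets
$\Lopt\setminus S$ and $S\setminus\Lopt$ have the same size. Move the entries
of $\w$ in the first set to distinct positions in the second, and call the
resulting vector $\bv$. Then $\bv\ge0$, $\supp(\bv)\subseteq S$ and
$\|\bv\|=\|\w\|$. Each moved entry is non-negative and, by (\ref{eq:top}),
lands on a score at least as large as before, so $\ip{\g}{\bv}\ge\ip{\g}{\w}$.
Using (\ref{eq:origin}) at $\kappa\bv$ and at $\w$, together with
$\tilde{C}_m\kappa^2=c_m\kappa$, we get
\begin{align*}
f(S)\ge l(\kappa\bv)
&\ge\kappa\Big(\ip{\g}{\bv}-\frac{c_m}{2}\|\bv\|^2\Big)\\
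&\ge\kappa\Big(\ip{\g}{\w}-\frac{c_m}{2}\|\w\|^2\Big)
\ge\kappa\,l(\w)=\kappa f(\Lopt).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sym}}
\begin{proof}
Choose $T\supseteq\supp(\w)$ with $|T|=m$, and construct $\bv$ as in
Appendix~\ref{sec:mainproof} with $T$ in place of $\Lopt$. As before,
$\supp(\bv)\subseteq S$ and $\ip{\g}{\bv}\ge\ip{\g}{\w}$. Since $\w$ vanishes
on $S\setminus T$, the vector $\bv$ is a permutation of $\w$. Hence $\bv\in D$
and $\phi(\bv)=\phi(\w)$. Put $\bu=\theta\bv$, which lies in $D\cap\Omega_m$
because $0<\theta\le1$. From (\ref{eq:general}) and $C\theta^p=c\,\theta$,
\begin{equation*}
l(\bu)\ge\theta\big(\ip{\g}{\bv}-c\,\phi(\bv)\big)
\ge\theta\big(\ip{\g}{\w}-c\,\phi(\w)\big)\ge\theta\,l(\w).\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gamma}}
\begin{proof}
This is the argument of \cite{GD}. For $|Z|=m$ we have
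$r_mf(Z)\le\sum_{j\in Z}f(\{j\})\le R_mf(Z)$, by hypothesis if $f(Z)>0$ and by
monotonicity if $f(Z)=0$. By the choice of $S$,
\begin{equation*}
R_mf(S)\ge\sum_{j\in S}f(\{j\})\ge\sum_{j\in\Lopt}f(\{j\})\ge r_mf(\Lopt).
\end{equation*}
Such a set $S$ is found in one pass by running Algorithm~\ref{alg:basic} with
the scores $f(\{j\})$.
\end{proof}

\end{document}
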